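# Irreducible Treaties and the Limits of Tranching in Risk Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which rules for sharing $n$ non-negative losses can be assembled from contracts that each depend on fewer than $n$ amounts. All rules and contracts satisfy the no-sabotage condition: the shares add up to the total, and no share decreases when a loss increases. For $n=2$, every such rule is a limit of repeated pooling and tranching. For every $n\ge3$, we construct a rule that is not a limit of networks of contracts on at most $n-1$ amounts, however large the networks are. With at least $\max(n,5)$ recipients, such rules form an open dense set. For every $n\ge3$, we also obtain economies with almost identical beliefs in which no such network yields a Pareto improvement, although one contract on all $n$ losses, with side payments, benefits everyone.

*Keywords:* risk sharing, tranches, no-sabotage condition, Choquet integral, Pareto optimal allocations.

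## 1. Introduction

Reinsurance and credit markets move losses mainly by two operations: adding them into a pool, and cutting a pool into tranches. Consider $n$ lines of business with losses $x_1,\dots,x_n\ge0$, to be borne by $m$ agents. A *treaty* assigns to agent $j$ a share $F_j(x)\ge0$ such that

$$\sum_{j=1}^mF_j(x)=\sum_{i=1}^nx_i,\qquad F_j\text{ is non-decreasing in each }x_i. \tag{1}$$

The second requirement is the multi-line form of the no-sabotage condition [5]: nobody gains from a larger loss. We ask which treaties can be produced by pooling and tranching or, more generally, by combining contracts on fewer lines.

In the classical theory a single pool is enough. Borch [4] and Arrow [1] established the mutuality principle and the optimality of deductibles under expected utility. Landsberger and Meilijson [17] showed that risk-averse agents with a common belief need only consider shares that are non-decreasing functions of the total. Following Jouini et al. [13], Ludkovski and Young [20] proved that under distortion risk measures, with linear costs and regulatory constraints, the optimal shares are ladders of deductibles. They read this as an explanation of the tranches seen in practice. Recent extensions include [3, 10].

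Once agents hold different beliefs or carry uninsurable background risk, it matters which line produced a loss, and the total is no longer sufficient; see, for example, [18]. Markets then repeat the two operations. Tranches of different pools are pooled and cut again, as in securitization [7] and retrocession [15]. By analogy with Kolmogorov's superposition theorem [16], one might expect enough repetitions to approximate every treaty.

This article shows that the expectation is correct only for $n\le2$. Theorem 1 states that every treaty on two lines is a limit of pooling and tranching. Our main result, Theorem 2, states that for every $n\ge3$ some treaty on $n$ lines is *irreducible*: it cannot be approximated even if all treaties on at most $n-1$ lines may be combined without limit. By Theorem 3, irreducibility is generic when there are at least $\max(n,5)$ shares. It also occurs in familiar contracts. The cover that pays the largest loss over two consecutive periods out of four is irreducible.

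The closest earlier work is that of Živný, Cohen and Jeavons [22] on graph cuts. Their multimorphisms of quadratic submodular polynomials are, in our terms, treaties whose losses and shares are all $0$ or $1$. They exhibit one with five arguments that violates the inequality attached to a submodular function from Promislow and Young [21]. This yields a treaty on five lines that pooling and tranching cannot approximate.

We use the same kind of test, but we need set functions that *all* treaties on $n-1$ lines respect. To our knowledge, neither the threshold between two and three lines nor the separation at each larger $n$ was known. The obstruction arises because a liability cannot be copied. When a copying gate is allowed, a few gates do generate a large class of monotone integer maps [11]. Other borrowed constructions are credited where they are used.

Section 2 sets up the model. Section 3 treats two lines, and Section 4 constructs the irreducible treaties. Section 5 gives a quantitative bound for one buyer and one insurer. Section 6 draws the consequences for Pareto optimality, and Section 7 concludes.

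## 2. Model for Risk Sharing

### 2.1. Treaties and Networks

We write $|x|=\sum_i|x_i|$, use $\vee$ for the coordinatewise maximum, and write $\#D$ for the cardinality of $D$.

**Definition 1.** A *treaty on $n$ lines with $m$ shares* is a map $F:\mathbb R_+^n\to\mathbb R_+^m$ that satisfies (1).

A treaty on one line is a comonotone allocation. The basic example is the *deductible split* $x\mapsto(\min(x,d),(x-d)_+)$.

For any treaty, $(F_j(x)-F_j(y))_+\le F_j(x\vee y)-F_j(y)$. Summing over $j$, as in [6], gives

$$\sum_j\big(F_j(x)-F_j(y)\big)_+\le\sum_i(x_i-y_i)_+,\qquad\text{and hence}\qquad|F(x)-F(y)|\le|x-y|. \tag{2}$$

To define a treaty, it suffices to give non-negative shares satisfying (1) on a product of finite sets, each containing $0$. One then interpolates multilinearly, and assigns to the first share the excess of each loss over its largest grid value.

**Definition 2.** A *network of order $r$* starts from the list $(x_1,\dots,x_n)$ and performs a fixed finite sequence of steps. Each step either pools two entries, replacing them by their sum, or replaces at most $r$ entries by their shares under some treaty. We identify the network with the treaty given by its final list.

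A treaty is *$r$-reducible* if it is a limit of networks of order $r$, uniformly on bounded sets. A treaty on $n\ge2$ lines is *irreducible* if it is not $(n-1)$-reducible.

Networks of order one are exactly repeated pooling and tranching. There is no bound on the number of steps or of intermediate positions.

### 2.2. Choquet Integrals

Let $\Omega$ be a finite set of scenarios. A *loss* is a function $Y:\Omega\to\mathbb R_+$. A *set function* is a real function $\nu$ on the subsets of $\Omega$ with $\nu(\emptyset)=0$. It need not be monotone. Its Choquet integral is

$$H_\nu(Y)=\int_0^\infty\nu(\{Y>s\})\,ds .$$

The choice $\nu=g\circ\mathbb P$ gives a distortion risk measure. For non-empty $S,T\subset\Omega$, put

$$u_T(D)=1_{\{T\subset D\}},\qquad v_S(D)=1_{\{S\cap D\ne\emptyset\}},\qquad w_{S,T}=v_S\,(1-u_T).$$

Their Choquet integrals are $\min_TY$, $\max_SY$ and $(\max_SY-\min_TY)_+$. The $u_T$ form a basis of the set functions, so every $H_\nu$ is continuous.

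A set function is *submodular* if $\nu(D\cup D')+\nu(D\cap D')\le\nu(D)+\nu(D')$ for all $D,D'$. We use two standard facts about such $\nu$ [19]. First, $H_\nu$ is subadditive. Second, for each loss $Y$ there is a signed measure $p$ with $p(D)\le\nu(D)$ for all $D$, and with equality on $\Omega$ and on every level set $\{Y>s\}$.

**Definition 3.** A set function $\nu$ is *$r$-stable* if

$$\sum_jH_\nu\big(F_j(\mathbf X)\big)\le\sum_iH_\nu(X_i) \tag{3}$$

for every treaty $F$ on at most $r$ lines and every corresponding vector $\mathbf X$ of losses. It is *stable* if it is $r$-stable for all $r$.

Non-negative combinations of stable functions are stable. The first lemma is our test for irreducibility, and the second supplies stable functions.

**Lemma 1.** *Let $r\ge2$, and let $\nu$ be $r$-stable. Then (3) holds for every $r$-reducible treaty, on any number of lines.*

*Proof.* Pooling is a treaty on two lines. Hence no step of a network of order $r$ increases the sum of $H_\nu$ over the list. The inequality passes to limits by continuity. ∎

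**Lemma 2.** *The functions $-u_T$, $v_S$ and $w_{S,T}$ are stable.*

*Proof.* Let $\bar x_i=\max_SX_i$ and $\underline x_i=\min_TX_i$. Then $\max_SF_j(\mathbf X)\le F_j(\bar x)$ and $\min_TF_j(\mathbf X)\ge F_j(\underline x)$. The first two claims follow from (1), and the third from (2). ∎

## 3. Treaties on Two Lines

With two lines, a small stock of intermediate tranches can be used again and again, and this is enough to reach every treaty. Running a plan in many small batches is a standard device for continuous Petri nets [9].

**Theorem 1.** *Every treaty on two lines is $1$-reducible. The approximating networks need only pooling and deductible splits.*

*Proof.* Fix $L>0$, an integer $N\ge1$ and $\varepsilon\in(0,1)$. Put $h=L/N$ and $\Gamma=\{0,h,\dots,L\}^2$. We first regard the entries of the list as functions on $\Gamma$. For $p\in\Gamma\setminus\{0\}$, let $Q_p=\{x\in\Gamma:x\ge p\}$. Three operations are available.

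(a) Cutting $x_1$ and $x_2$ at the multiples of $h$ produces $h1_{Q_p}$ for each $p$ on the two axes.

(b) A deductible splits $c1_D$ into $c'1_D$ and $(c-c')1_D$, for any $c'\in[0,c]$.

(c) Pooling $c1_D$ with $c1_{D'}$ and cutting at $c$ produces $c1_{D\cup D'}$ and $c1_{D\cap D'}$.

Each $F_j$ is a non-negative combination of the indicators of its level sets. These are upper sets of $\Gamma$ that omit the origin. Let $U$ be a non-empty one, with minimal points $p_1,\dots,p_k$ ordered by their first coordinate. Then

$$(Q_{p_1}\cup\dots\cup Q_{p_l})\cap Q_{p_{l+1}}=Q_{p_l\vee p_{l+1}},$$

and $p_l\vee p_{l+1}$ lies off the axes. By (c), one unit of each $1_{Q_{p_l}}$ can be turned into $1_U$ together with one unit of each $1_{Q_{p_l\vee p_{l+1}}}$.

Doing this for all level sets, with their weights, gives a finite plan. The plan consumes $\alpha_p\ge0$ units of each $1_{Q_p}$, delivers $F_1,\dots,F_m$, and returns $\beta_p\ge0$ units of each $1_{Q_p}$, where $\beta_p=0$ on the axes. Every step preserves the total, so

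$$\sum_p(\alpha_p-\beta_p)1_{Q_p}=x_1+x_2\quad\text{on }\Gamma.$$

The $1_{Q_p}$ are linearly independent. Therefore $\alpha_p=h$ on the axes and $\alpha_p=\beta_p$ off the axes. In other words, the plan returns every off-axis tranche that it uses.

Set aside the fraction $\varepsilon$ of each tranche from (a). By (b) and (c), this reserve yields some amount $\eta>0$ of every off-axis $1_{Q_p}$. Choose an integer $M$ with $\alpha_p/M\le\eta$ for all $p$, and run the plan $M$ times at scale $(1-\varepsilon)/M$. This delivers $(1-\varepsilon)F_j$ to each share. The remaining entries total $\varepsilon(x_1+x_2)$, and we add them to the first share.

The resulting network $G$ satisfies $|G-F|\le4\varepsilon L$ on $\Gamma$. Both $F$ and $G$ obey (2), so $|G-F|\le4\varepsilon L+2h$ on $[0,L]^2$. Since $L$, $N$ and $\varepsilon$ are arbitrary, the theorem follows. ∎

**Corollary 1.** *A set function is $2$-stable if and only if it is submodular.*

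*Proof.* If $\nu$ is submodular, pooling does not increase the sum of $H_\nu$, and a deductible split leaves it unchanged. Theorem 1 and continuity give (3) for two lines, and hence for one. Conversely, apply (3) to the treaty $(\max(x_1,x_2),\min(x_1,x_2))$ and the losses $1_D,1_{D'}$. ∎

## 4. Irreducible Treaties

We begin with two lemmas that produce $r$-stable functions. The truncated functions in the first are of the type that Balcan and Harvey [2] introduced and proved submodular. We need the stronger property (3).

**Lemma 3.** *Let $r\ge2$ and $\tau\ge1$ be integers, let $t,R>0$, and let $A_1,\dots,A_n\subset\Omega$. For $J\subset\{1,\dots,n\}$, put $A_J=\bigcup_{i\in J}A_i$ and*

$$\mu(D,J)=\#(D\cup A_J)-t\,\#J.$$

*Suppose that $\mu(\emptyset,J)\ge0$ when $\#J\le\tau$, and that $\mu(\emptyset,J)\ge R$ when $\tau<\#J\le r\tau$. Then*

$$\nu(D)=\min\Big\{R,\ \min_{\#J\le\tau}\mu(D,J)\Big\}$$

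*is $r$-stable.*

*Proof.* The function $\nu$ is non-decreasing, $\nu(\emptyset)=0$, and $\nu(D)\le\mu(D,J)$ whenever $\#J\le r\tau$.

A *majorant* of a loss $Y$ consists of a number $c\ge0$, numbers $y_1,\dots,y_n\ge c$, and a function $W\ge Y\vee c$ with $W\ge y_i$ on $A_i$ for each $i$. Its *size* is $\#\{i:y_i>c\}$. Its *cost* is the linear expression

$$Rc+\sum_{\omega}\big(W(\omega)-c\big)-t\sum_i(y_i-c)=Rc+\int_c^\infty\big(\#\{W>s\}-t\,\#J_s\big)\,ds,$$

where $J_s=\{i:y_i>s\}$. Since $\{W>s\}\supset\{Y>s\}\cup A_{J_s}$, a majorant of size at most $r\tau$ costs at least $H_\nu(Y)$.

We claim that some majorant of size at most $\tau$ costs exactly $H_\nu(Y)$. Let $c$ be the least $s\ge0$ with $\nu(\{Y>s\})<R$. The level sets with $s\ge c$ form a chain $\emptyset=D_0\subset\dots\subset D_k$.

Put $I_0=\emptyset$, and suppose that $I_{l-1}$ has at most $\tau$ elements and attains $\nu(D_{l-1})$. Let $J$, with $\#J\le\tau$, attain $\nu(D_l)$, and put $I_l=I_{l-1}\cup J$. Counting the union and the intersection of $D_{l-1}\cup A_{I_{l-1}}$ and $D_l\cup A_J$ gives

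$$\mu(D_l,I_l)+\mu(D_{l-1},I_{l-1}\cap J)\le\mu(D_l,J)+\mu(D_{l-1},I_{l-1}).$$

Hence $\mu(D_l,I_l)\le\nu(D_l)<R$. As $\#I_l\le2\tau\le r\tau$, the hypothesis forces $\#I_l\le\tau$, and $I_l$ attains $\nu(D_l)$.

For $s\ge c$, write $I(s)=I_l$ when $\{Y>s\}=D_l$. These sets are nested, so

$$y_i=c+\int_c^\infty1_{\{i\in I(s)\}}\,ds,\qquad W=c+\int_c^\infty1_{\{Y>s\}\cup A_{I(s)}}\,ds$$

define a majorant of size $\#I_k\le\tau$ and cost $H_\nu(Y)$. This proves the claim.

Now let $F$ be a treaty on at most $r$ lines, and choose such a majorant for each input loss. Apply $F_j$ to the vector of the $c$'s, to each vector of $y_i$'s, and to each vector of $W(\omega)$'s. By monotonicity the result is a majorant of $F_j(\mathbf X)$. Its size is at most $r\tau$, because an index with $y_i=c$ in every input keeps that property. By (1) and linearity, the total cost is unchanged. This gives (3). ∎

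The second lemma rests on the fact that the level sets of one loss contain at most one member of an antichain.

**Lemma 4.** *Let $n\ge2$, let $A_1,\dots,A_n\subset\Omega$ be pairwise incomparable, and let $B_1,\dots,B_m\subset\Omega$ differ from every $A_i$. Put*

$$\Delta(\nu)=\sum_j\nu(B_j)-\sum_i\nu(A_i).$$

*If the kernel of $\Delta$ is spanned by stable functions, then there is an $(n-1)$-stable $\nu$ with $\Delta(\nu)>0$.*

*Proof.* Let $\delta_i$ be the set function equal to $1$ at $A_i$ and $0$ elsewhere, so that $\Delta(\delta_i)=-1$. Choose $\varphi$ with $\Delta(\varphi)=1$. Then each $\varphi+\delta_i$ lies in the kernel.

Let $\nu_0$ be the sum of a finite family of stable functions that spans the kernel, and put $\nu=\varphi+M\nu_0$. Then $\Delta(\nu)=1$. For large $M$, every $\nu_i=\nu+\delta_i$ is a non-negative combination of that family, and so is stable.

Given at most $n-1$ losses, some $A_i$ is a level set of none of them. For this $i$, the integrals $H_\nu$ and $H_{\nu_i}$ agree on those losses, while $H_\nu\le H_{\nu_i}$ on all losses. Thus (3) for $\nu_i$ implies (3) for $\nu$. ∎

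We can now prove the main result.

**Theorem 2.** *For every $n\ge3$ there is an irreducible treaty $F$ on $n$ lines with at most $\max(n,5)$ shares. More precisely, there are a finite set $\Omega$, losses $X_1,\dots,X_n$ and an $(n-1)$-stable $\nu$ such that*

$$\sum_jH_\nu\big(F_j(\mathbf X)\big)>\sum_iH_\nu(X_i). \tag{4}$$

*Proof.* By Lemma 1 it suffices to establish (4). We distinguish three cases.

**Case 1: $n=3$.** On the grid of points $(a,b,c)\in\{0,\dots,4\}^3$, let $a_i$, $b_i$ and $c_i$ be the indicators of $a\ge i$, $b\ge i$ and $c\ge i$. For a function $f$, define its rotation by $f'(a,b,c)=f(b,c,a)$, and put $\Sigma f=f+f'+f''$. Thus $a_i'=b_i$, $b_i'=c_i$ and $c_i'=a_i$.

Let $U$ be the maximum of $a_4c_1$, $a_2b_2c_1$ and all their rotations, and let

$$E=a_2(a_4\vee b_2\vee c_1)+(b_2\vee a_4b_1c_2)+(a_1\vee b_2)+(a_2\vee b_2)+a_4b_2 .$$

Define three losses and five shares by

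$$\begin{aligned}
X_1&=a_1+4a_2+2a_3+a_4, & Y_1&=E+2(a_3b_3\vee a_2b_2c_2),\\
X_2&=b_1+4b_2+2b_3+b_4, & Y_2&=E'+2b_3c_2,\\
X_3&=c_1+6c_2+c_3+c_4, & Y_3&=E''+2a_3c_2+c_3,\\
&& Y_4&=2(a_3\vee b_3\vee c_2),\qquad Y_5=U .
\end{aligned}$$

We check that the two sums agree. The maximum of the three rotations of $a_2b_2c_1$ is $\Sigma(a_2b_2c_1)-2a_2b_2c_2$. On $\{a=4,\ c\ge1\}$, this maximum vanishes exactly when $b=0$ or $b=c=1$. The three rotations of that exceptional set are disjoint. Therefore $U=\Sigma P-2a_2b_2c_2$, where

$$P=a_2b_2c_1+a_4c_1(1-b_2)-a_4c_2(b_1-b_2).$$

The first two terms of $E$ equal $a_4+(a_2-a_4)(b_2+c_1-b_2c_1)$ and $b_2+a_4c_2(b_1-b_2)$. Hence

$$E+P=a_1+a_2+a_4+3b_2+a_2c_1-a_1b_2 .$$

Since $(a_2c_1)'=a_1b_2$, we obtain $U+\Sigma E=\Sigma(a_1+4a_2+a_4)-2a_2b_2c_2$. Inclusion–exclusion also gives

$$(a_3b_3\vee a_2b_2c_2)+b_3c_2+a_3c_2+(a_3\vee b_3\vee c_2)=a_2b_2c_2+a_3+b_3+c_2 .$$

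It follows that $\sum_jY_j=\sum_iX_i$. The $Y_j$ are non-decreasing, and each $X_i$ is a strictly increasing function of its own coordinate that starts at $0$. So there is a treaty $F$ with $Y_j=F_j(\mathbf X)$.

Let $\Omega$ consist of the seven grid points in the following table, and let $Z$ be the set of the last four.

| $abc$ | 430 | 043 | 304 | 014 | 401 | 140 | 221 |
|---|---|---|---|---|---|---|---|
| $X_1$ | 8 | 0 | 7 | 0 | 8 | 1 | 5 |
| $X_2$ | 7 | 8 | 0 | 1 | 0 | 8 | 5 |
| $X_3$ | 0 | 8 | 9 | 9 | 1 | 0 | 1 |
| $Y_1$ | 7 | 3 | 3 | 0 | 3 | 3 | 4 |
| $Y_2$ | 3 | 7 | 3 | 3 | 0 | 3 | 3 |
| $Y_3$ | 3 | 4 | 8 | 4 | 3 | 0 | 3 |
| $Y_4$ | 2 | 2 | 2 | 2 | 2 | 2 | 0 |
| $Y_5$ | 0 | 0 | 0 | 1 | 1 | 1 | 1 |

We use a seven-point variant of the four-point function in [21, 22]:

$$\nu(D)=\begin{cases}\#D,&D\subset Z,\\4-\#(D\setminus Z),&D\supset Z,\\3,&\text{otherwise.}\end{cases}$$

To see that $\nu$ is submodular, take incomparable $D,D'$. If both are subsets of $Z$, or both are supersets, equality holds. Otherwise neither $D\cup D'$ nor $D\cap D'$ equals $Z$, so both have value at most $3$. Moreover, one of the two sets, say $D'$, is then incomparable with $Z$ and has value $3$. It remains to note that $\nu(D)\ge\nu(D\cap D')$ if $D\subset Z$, that $\nu(D)\ge\nu(D\cup D')$ if $D\supset Z$, and that $\nu(D)=3$ otherwise. By Corollary 1, $\nu$ is $2$-stable.

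Every row of the table except $Y_5$ attains its maximum outside $Z$ and vanishes somewhere in $Z$. Its non-empty level sets are therefore incomparable with $Z$, and its integral is three times its maximum. Since $Y_5=1_Z$,

$$\sum_jH_\nu(Y_j)=3(7+7+8+2)+4=76>75=3(8+8+9)=\sum_iH_\nu(X_i).$$

**Case 2: $n=4$.** Let

$$F_1(x)=\max(x_1+x_2,\ x_2+x_3,\ x_3+x_4),\qquad F_2(x)=|x|-F_1(x). \tag{5}$$

The second share is a minimum of sums of the $x_i$, so $F$ is a treaty.

Let $\Omega$ be the set of the six pairs from $\{1,2,3,4\}$. Let $A_i$ consist of the three pairs that contain $i$, and put $X_i=1_{A_i}$. Any two of the $A_i$ cover five points, and any three cover six. Hence Lemma 3 applies with $r=3$, $\tau=t=1$ and $R=3$. The resulting $\nu$ is the rank function of the graphic matroid of $K_4$.

Put $B=\{12,23,34\}$ and $B'=\{13,14,24\}$. Then $F_1(\mathbf X)=1+1_B$ and $F_2(\mathbf X)=1_{B'}$. Neither $B$ nor $B'$ equals an $A_i$, so $\nu(B)=\nu(B')=\nu(\Omega)=3$, while $\nu(A_i)=2$. Thus (4) reads $9>8$.

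**Case 3: $n\ge5$.** Write $n=2k+1$ or $n=2k+2$, with $k\ge2$. Name the lines $x_0,\dots,x_k,y_1,\dots,y_k$ and, if $n$ is even, $z$. If $n$ is odd, set $z=0$. For values in $\{0,1\}$, define

$$\ell_0=0,\quad\ell_i=x_i(y_i\vee\ell_{i-1}),\quad\sigma_i=x_0x_1\cdots x_i,\quad\bar\ell_i=\ell_i\vee\sigma_i,\quad\lambda=\max_{1\le i\le k}\sigma_{i-1}y_i .$$

The shares are

$$\begin{gathered}
x_i\vee y_i\vee\bar\ell_{i-1}\quad(1\le i\le k),\qquad\ell_iy_{i+1}\quad(1\le i\le k-1),\\
\ell_k\vee\lambda\vee z,\qquad\sigma_k\vee\ell_k(\lambda\vee z),\qquad\lambda z .
\end{gathered} \tag{6}$$

The last one is omitted for odd $n$, so there are $n$ shares. All are non-decreasing.

To check their sum, we use the following identity for $\alpha,\beta,\gamma\in\{0,1\}$:

$$\alpha+\beta+\gamma=(\alpha\vee\beta\vee\gamma)+\alpha(\beta\vee\gamma)+\beta\gamma. \tag{7}$$

The $\bar\ell_i$ obey the same recursion as the $\ell_i$, starting from $\bar\ell_0=x_0$. Applying (7) to $(x_i,y_i,\bar\ell_{i-1})$ and summing gives

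$$\sum_{i=0}^kx_i+\sum_{i=1}^ky_i=\sum_{i=1}^k(x_i\vee y_i\vee\bar\ell_{i-1})+\sum_{i=1}^k\bar\ell_{i-1}y_i+\bar\ell_k .$$

When $\sigma_i=1$, we have $\ell_i=y_1\vee\dots\vee y_i$. So $(\bar\ell_{i-1}-\ell_{i-1})y_i=1$ exactly when $\sigma_{i-1}=1$ and $i$ is the first index with $y_i=1$. These terms sum to $\lambda$.

It remains to see that the second row of (6) sums to $\bar\ell_k+\lambda+z$. If $\sigma_k=0$, this is (7). If $\sigma_k=1$, then $\ell_k=\lambda$, and the row sums to $(\lambda\vee z)+1+\lambda z=1+\lambda+z$. Hence (6) defines a treaty.

Let $\Omega=\{a,0,1,\dots,k\}$, with one more point $d$ if $n$ is even. For $T\subset\Omega$, let $T^*=T\cup\{d\}$ if $n$ is even and $k\in T$, and let $T^*=T$ otherwise. Take $x_i$, $y_i$ and, for even $n$, $z$ to be the indicators of

$$\{a,i\}^*,\qquad\{i-1,i\}^*,\qquad\{0,d\}.$$

These $n$ sets are pairwise incomparable because $k\ge2$.

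For $i\ge1$, $\ell_i$ is the indicator of $\{i\}^*$ and $\sigma_i$ that of $\{a\}$. Also, $\lambda$ is the indicator of $\{0\}$. So the shares are the indicators of

$$\{a,i-1,i\}^*\quad(1\le i\le k),\qquad\{i\}\quad(1\le i\le k-1),\qquad\{0,k\}^*,$$

together with $\{a\}$ for odd $n$, or with $\{a,d\}$ and $\{0\}$ for even $n$. None of these is an input set. By Lemma 4, it suffices to show that stable functions span the kernel of the associated $\Delta$.

The value $\Delta(u_T)$ is the number of output sets containing $T$ minus the number of input sets containing $T$. Every input set lies in an output set, so only subsets of output sets need to be inspected. The value is $1$ for the following *special* basis functions and $0$ for all others:

$$p_i=u_{\{a,i\}}\ \ (1\le i\le k-1),\qquad q_i=u_{\{a,i-1,i\}}\ \ (1\le i\le k),\qquad e_0=u_{\{0,k\}},$$

and, for even $n$,

$$e_1=u_{\{0,k,d\}},\qquad e_2=u_{\{a,k-1,k,d\}},\qquad e_3=u_{\{a,k-1,d\}},\qquad e_4=u_{\{a,d\}}.$$

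For every non-special $u_T$, the function $-u_T$ is stable and lies in the kernel. Write $\equiv$ for equality modulo these functions. From $v_S=\sum_{\emptyset\ne T\subset S}(-1)^{\#T+1}u_T$ we get, for $1\le j\le k-1$,

$$v_{\{a,0,\dots,j\}}\equiv\sum_{i=1}^j(q_i-p_i),\qquad v_{\{a,j,\dots,k\}}\equiv\sum_{i=j}^{k-1}(q_{i+1}-p_i),$$

$$v_{\{a,0,\dots,k\}}\equiv v_{\{a,0,\dots,k-1\}}+q_k-e_0 .$$

For even $n$, we also have

$$\begin{aligned}
v_{\{0,k,d\}}&\equiv e_1-e_0, & v_{\{a,0,\dots,k-1,d\}}&\equiv v_{\{a,0,\dots,k-1\}}+e_3-e_4,\\
w_{\{a,k\},\{k-1,d\}}&\equiv e_2-e_3, & v_\Omega&\equiv v_{\{a,0,\dots,k\}}+(e_3-e_4)+(e_1-e_2).
\end{aligned}$$

The functions on the left are stable by Lemma 2. They lie in the kernel because their coefficients on the special functions sum to zero. Modulo $\equiv$, they span the difference of each two neighbors in the list

$$q_1,\ p_1,\ q_2,\ \dots,\ p_{k-1},\ q_k,\ e_0,$$

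continued by $e_1,e_2,e_3,e_4$ for even $n$. Together with the non-special $-u_T$, they therefore span the kernel. ∎

*Remark 1.* For odd $n$, the sets in Case 3 follow the pattern of the inequalities of Ingleton [12] and Kinser [14] for ranks of subspaces. The even pattern extends a five-variable inequality of the kind listed in [8]. The proof above uses none of these inequalities.

The examples in Theorem 2 are special, but a small copy of one can be placed inside any treaty with enough shares.

**Theorem 3.** *Let $n\ge3$ and $m\ge\max(n,5)$. Among the treaties on $n$ lines with $m$ shares, with the topology of uniform convergence on bounded sets, the irreducible ones form an open dense set.*

*Proof.* The $(n-1)$-reducible treaties form a closed set by definition. This set is invariant under the rescaling $F\mapsto F(s\,\cdot)/s$ for $s>0$, since every step of a network can be rescaled.

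For density, let $F$ be any treaty, and let $G$ be the treaty of Theorem 2, padded with zero shares. It still satisfies (4), so it is irreducible. For $\eta\in(0,1)$ and $s>0$, put

$$\bar F_j(x)=(1-\eta)F_j(x)+\frac\eta m|x|,\qquad\theta(x)=\min\big\{1,(|x|/\eta)^{\eta/m}\big\},$$

$$F^s(x)=\theta(x)\bar F(x)+\big(1-\theta(x)\big)\,sG(x/s).$$

The shares of $F^s$ are non-negative and sum to $|x|$. They are continuous, and locally Lipschitz away from the origin. For $|x|\ge\eta$ they equal those of $\bar F$. For $0<|x|<\eta$, we have $\partial_i\theta=\eta\theta/(m|x|)$ and $sG_j(x/s)\le|x|$. So, almost everywhere on each line parallel to the $i$-th axis,

$$\partial_iF_j^s\ge\theta\,\frac\eta m-|x|\,\partial_i\theta=0 .$$

Hence $F^s$ is a treaty, and $|F^s(x)-F(x)|\le2\eta|x|+2\eta$ for every $s$.

Finally, $|F^s(sx)/s-G(x)|\le2\theta(sx)|x|$, which tends to $0$ uniformly on bounded sets as $s\to0$. By openness and scale invariance, $F^s$ is irreducible for small $s$. ∎

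## 5. The Special Case of Two Agents

Suppose that a buyer holds all the lines and contracts with one insurer. Given a family $\mathcal S$ of sub-portfolios, the *worst-portfolio cover* is the treaty

$$F_1(x)=\max_{S\in\mathcal S}\sum_{i\in S}x_i,\qquad F_2(x)=\min_{S\in\mathcal S}\sum_{i\notin S}x_i .$$

Treaty (5) is an example. It is a four-period version of the hours clause in catastrophe reinsurance, under which the buyer selects the window that is covered. The next theorem shows that no fixed order suffices for these covers, and bounds the error from below.

**Theorem 4.** *For every $r\ge2$ there are a worst-portfolio cover $F$ on fewer than $576r^2$ lines and a finite set of scenarios, all with the same positive total loss, with the following property. For every network $G$ of order $r$ with two shares, $|G_1-F_1|$ is at least $1/(24r)$ of the total loss in some scenario.*

*Proof.* Let $q$ be a power of $2$ with $12r\le q<24r$, and let $\Omega=\mathbb F_q^2$. Let $A_1,\dots,A_{q^2}$ be the graphs of the affine functions on $\mathbb F_q$, and put $X_i=1_{A_i}$. Each point lies on $q$ graphs, so the total loss is always $q$. Two points with different first coordinates lie on exactly one common graph.

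Split $\Omega$ into halves $B$ and $B'$ according to the first coordinate. Let $\mathcal S$ consist of the sets $\{i:b\in A_i\}$ for $b\in B$. Then $F_1(\mathbf X)$ equals $q$ on $B$ and $1$ on $B'$, so

$$\sum_{B}F_1(\mathbf X)+\sum_{B'}F_2(\mathbf X)=q^2\big(q-\tfrac12\big). \tag{8}$$

By the Cauchy–Schwarz inequality, $j$ sets of size $k$ that pairwise share at most one point cover at least $jk^2/(k+j)$ points. Put $\tau=2q$, $R=q^2/2$ and $t=q/(12r)\ge1$.

If $\#J\le\tau$, this bound with $k=q/2$ shows that each of $A_J\cap B$ and $A_J\cap B'$ has at least $q\,\#J/10\ge t\,\#J$ points. If $\tau<\#J\le r\tau$, then

$$\#A_J-t\,\#J\ge\tfrac23q^2-\tfrac16q^2=R.$$

So Lemma 3 provides an $r$-stable $\nu$, and $\nu(A_i)\le q-t$. For $\#J\le\tau$,

$$\mu(D,J)\ge\#(D\cap B)+\#(A_J\cap B')-t\,\#J\ge\#(D\cap B).$$

Since $R=\#B$, it follows that $H_\nu(Y)\ge\sum_BY$ for every loss $Y$. Likewise $H_\nu(Y)\ge\sum_{B'}Y$. Lemma 1 now gives

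$$\sum_BG_1(\mathbf X)+\sum_{B'}G_2(\mathbf X)\le q^2(q-t).$$

Compare this with (8), and note that $|G_2-F_2|=|G_1-F_1|$. In one of the $q^2$ scenarios, the error is at least $t-\frac12\ge t/2=q/(24r)$. ∎

## 6. Pareto Optimal Allocations

We now let each agent have her own belief $\mathbb P_j$, with expectation $\mathbb E_j$. Otherwise we keep the objective of [20]: agent $j$ minimizes

$$V_j(Y)=(1+b_j)\int_0^\infty g_j\big(\mathbb P_j(Y>s)\big)\,ds+c_j\,\mathbb E_jY ,$$

where $g_j$ is a continuous concave distortion, $b_j\ge0$ and $c_j\in\mathbb R$. With two lines, a restriction to pooling and tranching costs nothing in the limit, even for unbounded losses.

**Proposition 1.** *Let $X_1,X_2\ge0$ be random variables on an arbitrary measurable space, and suppose that the integral in $V_j(X_1+X_2)$ is finite for each $j$. For every treaty $F$ on two lines there are networks $G^k$ of order one such that $V_j(G_j^k(\mathbf X))\to V_j(F_j(\mathbf X))$ for every $j$.*

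*Proof.* By Theorem 1, choose $G^k\to F$ pointwise. Then $\mathbb P_j(G_j^k(\mathbf X)>s)\to\mathbb P_j(F_j(\mathbf X)>s)$ for almost every $s$. These probabilities are bounded by $\mathbb P_j(X_1+X_2>s)$, and $g_j(p)\ge p$. Dominated convergence applies to both terms of $V_j$. ∎

With three or more lines, networks of lower order can miss all the gains from trade. This already happens for risk-neutral agents, for whom $V_j=\mathbb E_j$. By *side payments* we mean deterministic transfers that sum to zero.

**Proposition 2.** *Let $n\ge3$, and take $\Omega$, $\mathbf X$ and the treaty $F$, with $m$ shares, from Theorem 2. Consider $n+m$ risk-neutral agents, of whom the first $n$ initially hold $X_1,\dots,X_n$ and the others hold nothing. Arbitrarily close to any probability $\mathbb P$ with full support on $\Omega$, there are beliefs $\mathbb P_1,\dots,\mathbb P_{n+m}$ such that:*

*(a) no $(n-1)$-reducible treaty, with side payments, is a Pareto improvement on the initial allocation;*

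*(b) transferring the losses to the last $m$ agents under $F$, with suitable side payments, makes every agent strictly better off.*

*Proof.* The function $\nu$ of Theorem 2 is submodular by Corollary 1. Let $p_1,\dots,p_{n+m}$ be the signed measures of Section 2.2 for the losses $X_1,\dots,X_n,F_1(\mathbf X),\dots,F_m(\mathbf X)$, in this order. They have equal total mass. So $\mathbb P_j=\mathbb P-\delta(p_j-p_1)$ is a probability for all small $\delta>0$.

For every allocation $\mathbf Y$ of the total loss into non-negative shares,

$$\sum_j\mathbb E_jY_j=C-\delta\sum_j\int Y_j\,dp_j\ \ge\ C-\delta\sum_jH_\nu(Y_j), \tag{9}$$

where $C$ does not depend on $\mathbf Y$. Equality holds in (9) for the initial allocation and for the allocation in (b).

By Lemma 1, no $(n-1)$-reducible treaty lowers the sum of the expected losses. Side payments do not change this sum, which proves (a). By (4), the allocation in (b) lowers the sum strictly, and side payments can divide the gain equally. ∎

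*Remark 2.* Background risk can replace the differences in beliefs. Give all agents the probability $\mathbb P\otimes\mathrm{Leb}$ on $\Omega\times[0,1]$ and the Average Value-at-Risk distortion $g(p)=\min(2p,1)$. For small $\delta$, the event

$$E_j=\big\{(\omega,u):u<\mathbb P_j(\omega)/(2\mathbb P(\omega))\big\}$$

has probability $1/2$. Let agent $j$ carry the non-contractible loss $M1_{E_j}$, where $M\ge\max_\Omega\sum_iX_i$. Her risk from a share $Y$ is then $M+\mathbb E_jY$. So Proposition 2 also holds for agents with one common belief and one common distortion.

## 7. Summary and Conclusions

We have determined for which $n$ every no-sabotage treaty on $n$ lines can be approximated by networks of treaties on fewer lines. For two lines it can, and pooling and deductibles suffice. This carries the case for tranches made in [20] over to heterogeneous beliefs, provided that tranching may be repeated. From three lines on, each additional line brings treaties that no network of lower order approaches, and these are generic when there are at least $\max(n,5)$ shares. In particular, no catalogue of standard contracts, each on a bounded number of amounts, generates all treaties.

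Two questions remain open. Our treaty on three lines has five shares, and we do not know whether two would suffice. Also, the relative error guaranteed by Theorem 4 is of order $1/r$, and we do not know whether the worst-case error stays bounded away from zero as $r$ grows.

## References

[1] K. J. Arrow, Uncertainty and the welfare economics of medical care, *Amer. Econ. Rev.* 53 (1963), 941–973.

[2] M.-F. Balcan and N. J. A. Harvey, Submodular functions: learnability, structure, and optimization, *SIAM J. Comput.* 47 (2018), 703–754.

[3] C. Bernard, C. Blier-Wong and J.-G. Lauzier, Optimal robust comonotonic risk sharing under operational constraints, arXiv:2611.09452.

[4] K. Borch, Equilibrium in a reinsurance market, *Econometrica* 30 (1962), 424–444.

[5] G. Carlier and R.-A. Dana, Pareto efficient insurance contracts when the insurer's cost function is discontinuous, *Econ. Theory* 21 (2003), 871–893.

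[6] M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, *Proc. Amer. Math. Soc.* 78 (1980), 385–390.

[7] P. M. DeMarzo, The pooling and tranching of securities: a model of informed intermediation, *Rev. Financ. Stud.* 18 (2005), 1–35.

[8] R. Dougherty, C. Freiling and K. Zeger, Linear rank inequalities on five or more variables, arXiv:0910.0284.

[9] E. Fraca and S. Haddad, Complexity analysis of continuous Petri nets, *Fund. Inform.* 137 (2015), 1–28.

[10] M. Ghossoub and M. B. Zhu, Efficiency in pure-exchange economies with risk-averse monetary utilities, arXiv:2406.02712.

[11] A. E. Holroyd, L. Levine and P. Winkler, Abelian logic gates, *Combin. Probab. Comput.* 28 (2019), 388–422.

[12] A. W. Ingleton, Representation of matroids, in *Combinatorial Mathematics and its Applications*, Academic Press, 1971, 149–167.

[13] E. Jouini, W. Schachermayer and N. Touzi, Optimal risk sharing for law invariant monetary utility functions, *Math. Finance* 18 (2008), 269–292.

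[14] R. Kinser, New inequalities for subspace arrangements, *J. Combin. Theory Ser. A* 118 (2011), 152–161.

[15] A. Klages-Mundt and A. Minca, Cascading losses in reinsurance networks, arXiv:1805.12222.

[16] A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, *Dokl. Akad. Nauk SSSR* 114 (1957), 953–956.

[17] M. Landsberger and I. Meilijson, Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion, *Ann. Oper. Res.* 52 (1994), 97–106.

[18] F.-B. Liebrich, Risk sharing under heterogeneous beliefs without convexity, arXiv:2108.05791.

[19] L. Lovász, Submodular functions and convexity, in *Mathematical Programming: The State of the Art*, Springer, 1983, 235–257.

[20] M. Ludkovski and V. R. Young, Optimal risk sharing under distorted probabilities, *Math. Financ. Econ.* 2 (2009), 87–105; arXiv:0809.3778.

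[21] S. D. Promislow and V. R. Young, Supermodular functions on finite lattices, *Order* 22 (2005), 389–413.

[22] S. Živný, D. A. Cohen and P. G. Jeavons, The expressive power of binary submodular functions, *Discrete Appl. Math.* 157 (2009), 3347–3358; arXiv:0811.1885.
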